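\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\e}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\qed}{\hfill$\blacksquare$\par\medskip}
\newcommand{\pf}{\noindent{\it Proof}. }
\newcommand{\step}[1]{\par\medskip\noindent{\bf Step #1}. }

\begin{document}

\begin{center}
{\Large\bf The sharp degree threshold for normal convergence in total variation of polynomials in Gaussian, Gamma or Beta random variables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

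{\small\noindent{\bf Abstract}:
Let $F_n$ be a multilinear polynomial of degree at most $d_n$ in independent copies of a Gaussian, Gamma or Beta variable (with shape parameters at least $1$), whose law is within $\delta_n\to0$ of the standard normal law in the Fortet-Mourier distance. Nourdin and Poly proved that $F_n$ converges in total variation when $d_n$ is bounded. We show that this conclusion holds for all such sequences if and only if $d_n=o(\log^2(1/\delta_n))$. For polynomials in arbitrary log-concave vectors, the necessary and sufficient condition is $d_n=o(\log^{3/2}(1/\delta_n))$. The counterexamples are random projections of polynomial maps that are almost constant on the cells of a partition. The matching upper bounds combine localization with complex analysis.

\medskip\noindent{\bf 2020 Mathematics Subject Classification}: 60F05, 60E15, 41A17.}

\section{Introduction and main results}

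For real random variables $F$ and $G$, the Fortet-Mourier and total variation distances are
\[
d_{FM}(F,G)=\sup_{\|u\|_\infty\le1,\ \|u'\|_\infty\le1}\big|Eu(F)-Eu(G)\big|,\qquad
d_{TV}(F,G)=\frac12\sup_{\|u\|_\infty\le1}\big|Eu(F)-Eu(G)\big|.
\]
The first one describes convergence in law. The second one is much stronger, since it also detects oscillations of a density at arbitrarily small scales.

Polynomials of bounded degree cannot produce such oscillations. Consider the following three laws, which we call {\it classical}:
\begin{enumerate}
\item[(1)] $X\sim N(0,1)$;
\item[(2)] $X\sim\Gamma(r,1)$, $r\ge1$;
\item[(3)] $X\sim\beta(a,b)$, $a,b\ge1$.
\end{enumerate}
Nourdin and Poly \cite{NP2} proved that if multilinear polynomials of degree at most $d$ in independent copies of $X$ converge in law to a nonconstant limit, then the limit has a density and the convergence holds in total variation. (A polynomial is multilinear if it is affine in each variable.)

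Several quantitative versions are known. In case (1), a bound $d_{TV}\le C\,d_{FM}^{1/(2d+1)}$ was obtained in \cite{NP1}, and its exponent was improved in \cite{BKZ}. Kosov \cite{K1} reached the exponent $1/(d+1)$ for arbitrary polynomials in log-concave vectors; see \cite{KZ} for the vector-valued case. To our knowledge, the best dependence on the degree comes from Kosov's sharp Besov estimate \cite{K2}. For polynomials whose variances are bounded from below, it gives
\begin{equation}\label{kosov}
d_{TV}(F,G)\le C\,d\;d_{FM}(F,G)^{\frac1{d+1}}.
\end{equation}

We ask how far the assumption of bounded degree can be relaxed. It cannot simply be dropped. Indeed, every function of a Gaussian variable is a limit in probability of polynomials, so every law is a limit of laws of multilinear polynomials (see Step 1 of Section 3). The degree $d$ must therefore be compared with the Fortet-Mourier distance $\delta$ to a given limit. Inequality (\ref{kosov}) allows $d$ to be of order $\log(1/\delta)/\log\log(1/\delta)$, and no bound of the form $C\delta^{c/d}$ goes beyond $d=o(\log(1/\delta))$. The true threshold turns out to be much larger. Throughout, $N$ is a standard Gaussian variable.

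\begin{theorem}\label{main}
Let $d_n\ge1$ be integers, let $\delta_n\in(0,1)$ tend to $0$, and let $X_1,X_2,\ldots$ be independent with the same classical law. The following are equivalent.
\begin{enumerate}
\item[(i)] Every sequence $F_n=Q_n(X_1,\ldots,X_{m_n})$, with $Q_n$ multilinear of degree at most $d_n$ and $d_{FM}(F_n,N)\le\delta_n$ for all large $n$, converges to $N$ in total variation.
\item[(ii)] $d_n=o\big(\log^2(1/\delta_n)\big)$.
\end{enumerate}
The same is true without the word `multilinear'. If $F_n$ is allowed to be any polynomial of degree at most $d_n$ in any log-concave vector (depending on $n$), then (ii) must be replaced by $d_n=o\big(\log^{3/2}(1/\delta_n)\big)$.
\end{theorem}

In particular, no argument that uses only log-concavity can give the right answer for the classical laws. Theorem \ref{main} follows from two quantitative results. The first one provides the counterexamples.

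\begin{theorem}\label{lower}
There are absolute constants $c,C,\delta_0>0$ such that the following holds for all integers $d\ge1$ and all $\delta\in(0,\delta_0]$, with $\Lambda=\log(1/\delta)$.
\begin{enumerate}
\item[(a)] For any nonconstant $X$ with finite variance, there is a multilinear polynomial $F$ of degree at most $d$ in independent copies of $X$ such that
\[
d_{FM}(F,N)\le\delta\qquad\mbox{and}\qquad d_{TV}(F,N)\ge e^{-C\Lambda^2/d}-\delta.
\]
\item[(b)] There is a polynomial $F$ of degree at most $d$ in some log-concave vector such that
\[
d_{FM}(F,N)\le\delta\qquad\mbox{and}\qquad d_{TV}(F,N)\ge c\,e^{-C\Lambda^3/d^2}-\delta.
\]
\end{enumerate}
\end{theorem}

Note that the lower bound in (a) tends to $1$ when $\delta\to0$ and $d/\Lambda^2\to\infty$. The second result is not restricted to a Gaussian limit.

\begin{theorem}\label{upper}
Let $F_\infty$ be a random variable such that, for some $A>0$ and $\alpha\in(0,1]$,
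\begin{equation}\label{target}
\sup_{x\in\R}P(|F_\infty-x|\le t)+P(|F_\infty|>1/t)\le At^\alpha\qquad(t>0).
\end{equation}
Let $\delta\in(0,1)$, $\Lambda=\log(1/\delta)$, and let $d\ge\sqrt\Lambda$ be an integer. Let $F=Q(X_1,\ldots,X_m)$, with $Q$ of degree at most $d$, satisfy $d_{FM}(F,F_\infty)\le\delta$. Set
\begin{enumerate}
\item[(a)] $L=(\Lambda^2/d)^{1/3}$ if the $X_i$ are independent with the same classical law;
\item[(b)] $L=(\Lambda^3/d^2)^{1/4}$ if $(X_1,\ldots,X_m)$ is only assumed to be log-concave.
\end{enumerate}
Then, with $U$ uniform on $[0,1]$ and independent of $F_\infty$,
\[
d_{TV}(F,F_\infty)\le Ce^{-cL}+d_{TV}(F_\infty,F_\infty+\sqrt\delta\,U).
\]
The constants $c,C>0$ depend only on $A$, $\alpha$ and, in case (a), on the law of $X_1$.
\end{theorem}

The last term tends to $0$ with $\delta$ whenever $F_\infty$ has a density, and it is at most $\sqrt\delta$ for $F_\infty=N$. Theorem \ref{upper}, applied with $d=\max(d_n,\lceil\log^{1/2}(1/\delta_n)\rceil)$, therefore shows that the conditions on $d_n$ in Theorem \ref{main} are sufficient. If one of them fails, the corresponding lower bound in Theorem \ref{lower} stays away from $0$ along a subsequence. So Theorem \ref{main} follows. The two estimates locate the thresholds, but we do not determine the exact rate of decay below them. We also stress that, as in \cite{NP2}, no bound on the moments of $F_n$ is assumed, and we claim none for the examples.

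Let us describe the ingredients of the proofs and where they come from.
\begin{enumerate}
\item[(A)] We construct a polynomial map that takes values close to the unit sphere of a Hilbert space and is almost constant inside each cell of a partition. The construction imitates the `compute, copy, uncompute' device of quantum computing \cite{BBBV}. A projection of this map has an almost discrete part. Yet a typical projection is very close to $N$ in law, by the argument of Sudakov \cite{Su} and Diaconis and Freedman \cite{DF}. In case (a) we use the ball-carving partition of \cite{CCGGP} in dimension $n\approx\Lambda$. One factor $n$ in the degree comes from the distance between a typical point and the boundary of its cell, and another from the accuracy $e^{-n}$.
\item[(B)] Like \cite{NSV,K1,K2}, we prove the upper bounds by localization. We localize separately on events of small probability, which places the relevant part of each segment far in the tail. The exponent $3/2$ reflects the fast growth of a polynomial near the end of a segment. For the classical laws we rule out this growth by embedding $X$ in a random trigonometric polynomial. In the Gaussian case this is the familiar rotation argument, used for Bernstein-Markov inequalities in \cite{EI}; complex rotations also appear in \cite{CCLZ}.
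\end{enumerate}

Section 2 contains the tools. Theorems \ref{lower} and \ref{upper} are proved in Sections 3 and 4.

\section{Preliminaries}

The letters $c,C$ denote positive constants that may change from line to line. We write $|\cdot|$ for Euclidean and Hilbert norms, and $B(x,s)$ for an open Euclidean ball.

\subsection{Three known results}

The Carbery-Wright inequality \cite[Theorem 8]{CW} states that a polynomial $F$ of degree at most $d$ in a log-concave vector satisfies $(EF^2)^{1/(2d)}P(|F|\le M)\le CdM^{1/d}$ for all $M>0$. Put
\[
\Psi_M(z)=\big(\log^+(|z|/M)\big)^2,\qquad z\in\C.
\]
If $P(|F|>M)\le1/2$, then $E(F/M)^2\le(Cd)^{2d}$. Hence $\log(|F|/M)$ exceeds $d\log(Cd)+t$ with probability at most $e^{-2t}$, and $E\Psi_M(F)^2\le Cd^8$. By Cauchy-Schwarz,
\begin{equation}\label{cw}
E\Psi_M(F)\le Cd^4\,P(|F|>M)^{1/2}.
\end{equation}

We use the localization lemma of Lov\'asz and Simonovits \cite{LS} in the following form, which follows from \cite{FG} after restricting $\mu$ to a large ball.

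\begin{theorem}[Localization]\label{loc}
Let $\mu$ be a log-concave probability measure on $\R^m$, and let $g_1,g_2\in L^1(\mu)$ be continuous with $\int g_i\,d\mu>0$. Then $\int g_i\,d\nu>0$, $i=1,2$, for some probability measure $\nu$ on $\supp\mu$ that is either a Dirac mass or has a density $e^{\rm affine}$ on a compact segment.
\end{theorem}

If $e^{|y|^2/2}\mu$ is log-concave, one may require instead a density $e^{{\rm affine}-|y|^2/2}$. To see this, restrict $\mu$ to a large ball and apply the theorem to the normalization of $e^{|y|^2/2}\mu$ and to the functions $g_ie^{-|y|^2/2}$.

Finally, the minimum modulus theorem \cite[Chapter I, Theorem 11]{Le} gives the following. If $g$ is holomorphic on $\{|z|\le2e\}$, $|g(0)|\ge1$, and $|g|\le B$ with $B>1$, then
\begin{equation}\label{cartan}
{\rm Leb}\{t\in[-1,1]:\ |g(t)|\le\tau\}\le C\tau^{1/\log B}\qquad(\tau>0).
\end{equation}

\subsection{Polynomial maps adapted to a partition}

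\begin{lemma}\label{sphere}
Let $q\ge n\ge1$ and $0<s\le R$, and let $(A_k)$ be a finite or countable Borel partition of $\R^n$. There are a real Hilbert space $\HH$, orthonormal vectors $(w_k)$ and a polynomial map $W:\R^n\to\HH$ of degree at most $120qR/s$ such that, for $|x|,|x'|\le R$:
\begin{enumerate}
\item[(i)] $\big||W(x)|-1\big|\le e^{-q}$;
\item[(ii)] $|\langle W(x),W(x')\rangle|\le5e^{-q}$ if no $A_k$ meets both $B(x,s)$ and $B(x',s)$;
\item[(iii)] $|W(x)-w_k|\le3e^{-q}$ if $B(x,s)\subset A_k$.
\end{enumerate}
\end{lemma}

\pf Let $\Omega=8q/s$. Let $\mathcal E$ be the space of real functions in $L^2(\R^n)$ whose Fourier transform vanishes outside $B(0,\Omega)$, and let $\Pi$ be the orthogonal projection onto $\mathcal E$. The translations $\tau_x\psi=\psi(\cdot-x)$ are isometries of $\mathcal E$. We have $\tau_x=e^{-x\cdot\nabla}$, where $x\cdot\nabla$ has norm at most $\Omega|x|$ on $\mathcal E$.

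\step1 Let $\psi_0$ be the square root of the density of $N(0,\sigma^2I_n)$, with $\sigma=s/(4\sqrt q)$. The square of its unitary Fourier transform is the density of $N(0,I_n/(4\sigma^2))$. Thus $\int_{|u|\ge s}\psi_0^2$ and $\|\psi_0-\Pi\psi_0\|_2^2$ both equal $P(\chi^2_n\ge16q)\le2^{n/2}e^{-4q}\le e^{-3.6q}$. The unit vector $\psi=\Pi\psi_0/\|\Pi\psi_0\|_2$ therefore satisfies
\begin{equation}\label{bump}
\int_{|u|\ge s}\psi(u)^2du\le\frac{4e^{-3.6q}}{1-e^{-3.6q}}\le e^{-2q}.
\end{equation}

\step2 The operators $E_k=\Pi\mathbf 1_{A_k}$ on $\mathcal E$ are selfadjoint, with $0\le E_k\le I$ and $\sum_kE_k=I$. Let $\HH=\bigoplus_k\mathcal E$, let $w_k$ be $\psi$ placed in the $k$th summand, and set
\[
\widetilde W(x)=\big(\tau_{-x}E_k^{1/2}\tau_x\psi\big)_k.
\]
The $k$th component has squared norm $p_k(x)=\int_{A_k}\psi(u-x)^2du$, so $|\widetilde W(x)|=1$.

In the situation of (ii), split the indices according to whether $A_k$ meets $B(x,s)$. Cauchy-Schwarz and (\ref{bump}) give
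\[
|\langle\widetilde W(x),\widetilde W(x')\rangle|\le\sum_k\sqrt{p_k(x)p_k(x')}\le2e^{-q}.
\]
In the situation of (iii), the inequality $E_k^{1/2}\ge E_k$ gives $\langle\widetilde W(x),w_k\rangle\ge p_k(x)\ge1-e^{-2q}$. Hence $|\widetilde W(x)-w_k|\le\sqrt2\,e^{-q}$.

\step3 By Leibniz's rule, the $j$th derivative of $t\mapsto\widetilde W(tx)$ has norm at most $(2\Omega|x|)^j$. Let $W$ be the Taylor polynomial of $\widetilde W$ at $0$ of degree $D=\lfloor120qR/s\rfloor$. For $|x|\le R$,
\[
|W(x)-\widetilde W(x)|\le\Big(\frac{2e\Omega R}{D+1}\Big)^{D+1}\le e^{-(D+1)}\le e^{-q},
\]
because $16e^2\le120$. The three properties follow.\qed

\subsection{Random projections}

\begin{lemma}\label{proj}
Let $Z$ be a random vector in $\R^n$ and $Z'$ an independent copy, both independent of $N$. Let $V:\R^n\to\R$ and $W:\R^n\to\HH$ be polynomial, let $w_1,\ldots,w_K\in\HH$, and let $0<\e\le1/4$. Assume that
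\begin{enumerate}
\item[(i)] $\big|V(Z)^2+|W(Z)|^2-1\big|\le\e$ with probability at least $1-\e$;
\item[(ii)] $|\langle W(Z),W(Z')\rangle|\le\e$ with probability at least $1-\e$;
\item[(iii)] $|V(Z)|+\min_k|W(Z)-w_k|\le\e/K$ with probability at least $p$.
\end{enumerate}
Then there are $y\in\HH$ and an open set $O\subset\R$ such that $F_y=V(Z)N+\langle y,W(Z)\rangle$ satisfies
\[
d_{FM}(F_y,N)\le C\e^{1/4},\qquad P(F_y\in O)-P(N\in O)\ge p-C\e^{1/4}.
\]
\end{lemma}

\pf The $w_k$ and the coefficients of $W$ span a finite-dimensional space. Let $Y$ be a standard Gaussian vector in this space and $N'$ a copy of $N$, independent of each other and of the rest. Put $F'_y=V(Z')N'+\langle y,W(Z')\rangle$.

Given $(Z,Z')$, the pair $(F_Y,F'_Y)$ is centered Gaussian. With probability at least $1-3\e$, its covariance matrix is entrywise within $\e$ of $I_2$. The law of the pair is thus within $C\e$ of $N(0,I_2)$ in total variation. Set $\Delta_y(t)=P(F_y\le t)-P(N\le t)$. Expanding the square, we get $E\Delta_Y(t)^2\le C\e$ for every $t$.

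Replacing a test function by one that is constant on each side of $[-T,T]$ shows that
\[
d_{FM}(F_y,N)\le\int_{-T}^T|\Delta_y(t)|dt+2|\Delta_y(T)|+2|\Delta_y(-T)|+4P(|N|>T).
\]
For $T=\e^{-1/4}$, the mean of the right-hand side over $y=Y$ is at most $C\e^{1/4}$.

Let $O_y$ be the union of the open intervals with centers $\langle y,w_k\rangle$ and radius $\sqrt\e/K$. Then $P(N\in O_y)\le\sqrt\e$. Let $\pi(y)$ be the probability that the event in (iii) occurs and $F_y\notin O_y$. On that event, given $Z$, one of the variables $F_Y-\langle Y,w_k\rangle$ is centered with standard deviation at most $\e/K$. Chebyshev's inequality gives $E\pi(Y)\le\e$. It remains to choose $y$ for which $d_{FM}(F_y,N)+\pi(y)$ does not exceed its mean.\qed

\subsection{One-dimensional estimates}\label{oned}

Let $\mathcal T_h$ be the set of compactly supported $\varphi\in C^1(\R)$ with $|\varphi|\le h$ and $|\varphi'|\le1$. In this subsection, $g$ is entire and real on $\R$, $\varphi\in\mathcal T_h$, $0<h\le\ell\le B/3$, and
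\begin{equation}\label{eps}
O=\{x\in\R:\ \dist(x,\supp\varphi)<\ell\},\qquad\e=(h/\ell)^{1/(8\log(B/\ell))}.
\end{equation}

\begin{lemma}\label{interval}
If $g(0)\notin O$ and $|g(z)|\le B$ for $|z|<8R$, then
\[
\Big|\int_{t_1}^{t_2}\varphi'(g(t))dt\Big|\le C\e\,t_2\qquad(0\le t_1<t_2\le R).
\]
\end{lemma}

\pf After rescaling, $t_2=\ell=1$. We may assume $h\le B^{-4}$, since otherwise $\e\ge e^{-1/2}$. We may also assume that $|g'|\ge1$ somewhere on $[0,1]$, since otherwise the integrand vanishes. Cauchy's estimates give $|g'|\le B$ and $|g''|\le2B$ on $\{|z|\le7\}$. As in \cite{NP2}, write
\[
\varphi'(g)=(\varphi\circ g)'\,\frac{g'}{g'^2+\tau^2}+\varphi'(g)\frac{\tau^2}{g'^2+\tau^2},\qquad\tau=h^{1/4}.
\]
After an integration by parts, the first term contributes at most $h/\tau+2hB/\tau^2\le3h^{1/4}$. The second contributes at most $\tau+{\rm Leb}\{t\in[0,1]:|g'(t)|\le\sqrt\tau\}$. Apply (\ref{cartan}) to $g'$, centered at a point where $|g'|\ge1$: this measure is at most $C\e$. As $h^{1/4}\le\e$, the lemma follows.\qed

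\begin{lemma}\label{needle}
Let $H$ exceed a suitable absolute constant, and let $R\ge1/H$. Let $\nu$ be a probability measure with a positive continuous log-concave density $p$ on a compact interval $J$. Assume that $J$ has length at most $2$, or that $p(t)e^{Ht^2/2}$ is log-concave. Call $t\in J$ good if $|g(z)|\le B$ for $|z-t|<9R$, and bad otherwise. If $\nu(g\in O)\le e^{-H}$, then
\[
\int\varphi'(g)d\nu\le C(\e+e^{-cRH})e^{-H}+\nu(\mbox{bad points}).
\]
\end{lemma}

\pf The integrand vanishes outside $\{t\in J:g(t)\in O\}$. Let $I$ be a connected component of this set. It suffices to show that
\begin{equation}\label{comp}
\int_I\varphi'(g)d\nu\le C(\e+e^{-cRH})\nu(I)+\nu(\mbox{bad points of }I).
\end{equation}
Since $\nu(I)\le1/2$, we may assume, after a reflection, that there is mass at least $1/4$ to the left of $I$. The left endpoint $t_0$ of $I$ is then interior to $J$, so $g(t_0)\notin O$. Put $I_1=I\cap[t_0,t_0+R]$ and $I_2=I\setminus I_1$.

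\step{1: the part $I_1$} If all points of $I_1$ are bad, its contribution is covered by the last term of (\ref{comp}). Otherwise $|g(z)|\le B$ for $|z-t_0|<8R$.

By log-concavity, $p(t)/\nu(-\infty,t]$ is nonincreasing. Hence $p(t')\le4p(t)$ for $t_0\le t\le t'$. For $\lambda>0$, the set $\{t\in I_1:p(t)>\lambda\}$ is an interval. Let $t_\lambda$ be its right endpoint, with $t_\lambda=t_0$ if it is empty. Then $4p>\lambda$ on $(t_0,t_\lambda)$, and Lemma \ref{interval} gives
\[
\Big|\int_{I_1}\varphi'(g)d\nu\Big|\le C\e\int_0^\infty(t_\lambda-t_0)d\lambda\le4C\e\,\nu(I_1).
\]

\step{2: the part $I_2$} The function $S(t)=-\log\nu[t,\infty)$ is convex, and $S(t_0)\ge\log(4/3)$. We claim that
\begin{equation}\label{hazard}
S'(t_0)\ge c\min(S(t_0),H).
\end{equation}
If $J$ has length at most $2$, convexity gives $S'\ge S/2$. In the other case, the Gaussian isoperimetric inequality of \cite{BL} gives $p(t_0)\ge\sqrt H\,\mathcal I(e^{-S(t_0)})$. Here $\mathcal I$ is the Gaussian isoperimetric profile, and $\mathcal I(x)\ge cx\sqrt{\log(1/x)}$ for $x\le3/4$. Since $S'=pe^S$, we get $S'(t_0)\ge c\sqrt{HS(t_0)}$, which proves (\ref{hazard}).

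Suppose that $I_2\ne\emptyset$, and let $\Delta=S(t_0+R)-S(t_0)\ge RS'(t_0)$. By (\ref{hazard}), $\Delta\ge c/H$, so
\[
e^{-H}\ge\nu(I_1)=e^{-S(t_0)}(1-e^{-\Delta})\ge ce^{-S(t_0)}/H.
\]
For large $H$ this forces $S(t_0)\ge H/2$. Using (\ref{hazard}) again, we obtain $\Delta\ge cRH$. Therefore $\nu(I_2)\le\nu(I_1)/(e^\Delta-1)\le Ce^{-cRH}\nu(I)$, and (\ref{comp}) follows.\qed

\subsection{Complex perturbations of the classical laws}\label{cplx}

We write a classical variable as $X=T(Y)$, and we attach to it an independent complex variable $\xi$. A standard complex Gaussian has independent $N(0,1)$ real and imaginary parts.
\begin{enumerate}
\item[(1)] $T(y)=y$ and $Y=X$. The variable $\xi$ is a standard complex Gaussian.
\item[(2)] $T(y)=y^2/2$, and $Y$ has density proportional to $y^{2r-1}e^{-y^2/2}$ on $(0,\infty)$. The variable $\xi$ is a standard complex Gaussian.
\item[(3)] $T(y)=\sin^2y$, and $Y$ has density proportional to $\sin^{2a-1}y\,\cos^{2b-1}y$ on $(0,\pi/2)$. The variable $\xi$ is uniform on the unit circle.
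\end{enumerate}
In each case, the density of $Y$ multiplied by $e^{y^2/2}$ is log-concave. Let $\mathbf Y$ and $\boldsymbol\xi$ be independent vectors made of $m$ independent copies of $Y$ and of $\xi$.

\begin{proposition}\label{noise}
There is $\kappa>0$, depending only on the law of $X$, with the following property. If $Q$ has degree at most $d$ and $f(y)=Q(T(y_1),\ldots,T(y_m))$, then for all $M>0$ and $0<\rho\le1/2$,
\[
E\,\Psi_{Me^{2\kappa d\rho}}\big(f(\mathbf Y+\rho\boldsymbol\xi)\big)\le E\,\Psi_M\big(f(\mathbf Y)\big).
\]
\end{proposition}

\pf We shall find a number $s\in(0,\kappa\rho]$ and a random trigonometric polynomial $X(\theta)$ of degree at most $2$ such that
\begin{equation}\label{flow}
X(\theta)\overset{\rm law}=X\quad(\theta\in\R),\qquad Eu\big(T(Y+\rho\xi)\big)\le Eu\big(X(is)\big)
\end{equation}
for every nonnegative continuous subharmonic function $u$ on $\C$.

\step{1: (\ref{flow}) is enough} Take independent copies $X_j(\theta)$ and set $g(\theta)=Q(X_1(\theta),\ldots,X_m(\theta))$. Then $e^{2id\theta}g(\theta)=\mathcal P(e^{i\theta})$ for a random polynomial $\mathcal P$. The function $\Psi_M\circ\mathcal P$ is subharmonic, so its value at $e^{-s}$ is at most its Poisson integral over the unit circle. Taking expectations gives $E\Psi_{Me^{2ds}}(g(is))\le E\Psi_M(f(\mathbf Y))$. Moreover, $\Psi_{Me^{2ds}}\circ Q$ is subharmonic in each variable. We conclude by applying the inequality in (\ref{flow}) to one coordinate at a time.

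\step{2: the Gaussian case} Let $N'$ be an independent $N(0,1)$ variable. Take $X(\theta)=Y\cos\theta+N'\sin\theta$ and $\sinh s=\rho$. Then $X(is)$ and $Y+\rho\xi$ have the same law: both have independent centered Gaussian real and imaginary parts, with variances $1+\rho^2$ and $\rho^2$.

\step{3: the Gamma case} Keep $s$ and $N'$, let $G\sim\Gamma(r-\frac12,1)$ be independent of the rest, and take
\[
2X(\theta)=(Y\cos\theta+N'\sin\theta)^2+2G\sin^2\theta.
\]
We use the following observation. Let $\sigma\in\C$, let $\zeta$ be a centered Gaussian vector in $\C=\R^2$, and let $\chi$ be the characteristic function of $\zeta^2$. A Gaussian integration shows that $\chi$ does not vanish and that
\[
E\exp\big(i\re(\bar t(\sigma y+\zeta)^2)\big)=\chi(t)e^{-\lambda(t)y^2/2}\qquad(t\in\C,\ y\in\R),
\]
with $\lambda$ continuous and $\lambda(0)=0$. Since the left-hand side is bounded, $\re\lambda\ge0$. Suppose that $\zeta_*$ has characteristic function $\chi^{2r-1}$, powers being defined by continuous logarithms, and that $Y,N,\zeta,\zeta_*$ are independent. Then $(\sigma Y+\zeta)^2+\zeta_*$ has characteristic function $\chi^{2r}(1+\lambda)^{-r}$. This is the $2r$th power of the characteristic function of $(\sigma N+\zeta)^2$. So the law of $(\sigma Y+\zeta)^2+\zeta_*$ depends only on the law of $\sigma N+\zeta$.

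The observation applies to $(\sigma,\zeta,\zeta_*)=(\cos\theta,N'\sin\theta,2G\sin^2\theta)$ for every $\theta\in\C$. Comparing a real $\theta$ with $\theta=0$ gives the first part of (\ref{flow}). It also applies to $(1,\rho\xi,\rho^2\sqrt{8G}\,\xi')$, where $\xi'$ is an independent copy of $\xi$, because in this case $\chi(t)=(1+4\rho^4|t|^2)^{-1/2}$. Comparing with $\theta=is$ and using Step 2, we find
\[
X(is)\overset{\rm law}=T(Y+\rho\xi)+\rho^2\sqrt{2G}\,\xi'.
\]
The last term is rotation invariant and independent of the first, so the sub-mean value inequality gives (\ref{flow}).

\step{4: the Beta case} Let $(D_1,D_2,D_3)$ be a Dirichlet vector with parameters $(a-\frac12,1,b-\frac12)$, let $\Phi$ be independent and uniform on $[0,2\pi]$, and take
\[
X(\theta)=D_1+D_2\sin^2(\Phi+\theta).
\]
For real $\theta$ we have $\sin^2(\Phi+\theta)\sim\beta(\frac12,\frac12)$. The aggregation property of Dirichlet laws then gives $X(\theta)\sim\beta(a,b)$.

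Let $U_0,U_1,U_2$ be the logarithmic potentials $w\mapsto E\log|\cdot-w|$ of $X$, of $\sin^2(Y+\rho\xi)$ and of $X(is)$. Jensen's formula gives
\begin{equation}\label{U1}
U_1(w)-U_0(w)=\sum_{z:\ \sin^2z=w}E\log^+\frac\rho{|Y-z|},
\end{equation}
with roots counted according to multiplicity. Next, write $w=D_1+D_2\sin^2v$, with $v$ complex and random. From $\sin^2x-\sin^2v=\sin(x-v)\sin(x+v)$ and $E\log|\sin(\Phi+z)|=|\im z|-\log2$, we get
\begin{equation}\label{U2}
U_2(w)-U_0(w)=2E(s-|\im v|)_+.
\end{equation}

We claim that $U_1\le U_2$ if $s=\kappa\rho$ and $\kappa$ is large. We may assume that some root $z$ in (\ref{U1}) lies within $\rho$ of $[0,\pi/2]$. There are at most two such roots, since $\pi/2+2\rho<\pi$. Put $\omega_1=\max(|w|,\rho^2)$ and $\omega_3=\max(|1-w|,\rho^2)$. If $y$ is real and $|y-z|<\rho$, then $|\sin y|\le3\sqrt{\omega_1}$ and $|\cos y|\le3\sqrt{\omega_3}$. As $\int_\R\log^+(\rho/|y-z|)dy\le2\rho$, we obtain
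\begin{equation}\label{U1b}
U_1(w)-U_0(w)\le C\rho\,\omega_1^{a-1/2}\omega_3^{b-1/2}.
\end{equation}

Let $\vartheta(x)=|x|-\re x\ge0$. The identity $|\sin z|^2+|\cos z|^2=\cosh(2\im z)$ shows that $\omega_1,\omega_3\le2$ and that
\[
\vartheta(w)+\vartheta(1-w)\le3\rho^2,\qquad D_2\big(\cosh(2\im v)-1\big)=\vartheta(w-D_1)+\vartheta(1-w-D_3).
\]
The event $\{D_1\le\omega_1/8,\ D_3\le\omega_3/8\}$ has probability $c\,\omega_1^{a-1/2}\omega_3^{b-1/2}$. On it we have $D_2\ge1/2$ and $\vartheta(w-D_1)\le14\rho^2$. The latter bound is immediate if $|w|\le6\rho^2$. Otherwise $\re w\ge|w|/2$, so $\re(w-D_1)\ge|w|/4$ and
\[
\vartheta(w-D_1)=\frac{(\im w)^2}{|w-D_1|+\re(w-D_1)}\le\frac{2|w|\,\vartheta(w)}{|w|/2}\le12\rho^2.
\]
In the same way $\vartheta(1-w-D_3)\le14\rho^2$. Hence $|\im v|\le6\rho$ on this event, and (\ref{U2}) gives
\[
U_2(w)-U_0(w)\ge c(\kappa-6)\rho\,\omega_1^{a-1/2}\omega_3^{b-1/2}.
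\]
Together with (\ref{U1b}), this proves the claim.

Finally, (\ref{U1}) and (\ref{U2}) vanish for large $|w|$, so $U_2-U_1$ has compact support. For smooth subharmonic $u$,
\[
Eu(X(is))-Eu(T(Y+\rho\xi))=\frac1{2\pi}\int_\C(U_2-U_1)\,\Delta u\ge0.
\]
Both random variables are bounded, so the general case follows by mollification.\qed

\section{Proof of Theorem \ref{lower}}

We take $\delta_0$ small, so that the integers $n$ below are large.

\step{1: reduction of (a) to Gaussian polynomials} We recall why every polynomial of degree at most $d$ in independent standard Gaussians $N_1,\ldots,N_n$ is a limit in law of multilinear polynomials of degree at most $d$ in copies of $X$ (compare \cite{RV}). We may assume that $X$ is centered with variance $1$.

Let $e_{k,m}$ be the $k$th elementary symmetric polynomial of $X_1/\sqrt m,\ldots,X_m/\sqrt m$. The power sums of these variables converge jointly in law to $N,1,0,0,\ldots$ By Newton's identities, the $e_{k,m}$, $k\le d$, converge jointly to the coefficients of $z^k$ in $e^{zN-z^2/2}$. These are the $H_k(N)/k!$, where $H_k$ is the $k$th Hermite polynomial. Now expand the given polynomial in products $\prod_jH_{k_j}(N_j)$, and replace $H_k(N_j)$ by $k!\,e_{k,m}$, using a separate block of variables for each $j$.

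By the portmanteau theorem, (a) will follow once we find a Gaussian polynomial $F$ of degree at most $d$ and an open set $O$ such that
\begin{equation}\label{goal}
d_{FM}(F,N)\le\delta/2,\qquad P(F\in O)-P(N\in O)\ge e^{-C\Lambda^2/d}-\delta/2.
\end{equation}
Set $n=\lceil50\Lambda\rceil$ and $s=1200n/d$. If $s>1/8$, the last expression in (\ref{goal}) is negative for $C$ large, and $F=N$ will do. So we assume $s\le1/8$.

\step{2: the partition} Let $Z,Z'$ be independent with law $N(0,I_n/n)$. Chernoff's bounds for $\chi_n^2$ give
\begin{equation}\label{chi}
P(|Z|>2)\le e^{-n/2},\qquad P(|Z-Z'|<1)\le e^{-n/11}.
\end{equation}
Let $K=n12^n\le e^{3n}$. Choose $z_1,\ldots,z_K$ independently and uniformly in $B(0,3)$, and put
\[
A_k=B(z_k,\tfrac14)\setminus\bigcup_{j<k}B(z_j,\tfrac14),\qquad k\le K.
\]
Fix $x$ with $|x|\le2$. With probability at least $1-(1-12^{-n})^K\ge1-e^{-n}$, some center falls in $B(x,\frac14+s)$. The first such center, say $z_k$, is uniform in that ball. If it lies in $B(x,\frac14-s)$, then $B(x,s)\subset A_k$. This has conditional probability $\big(\frac{1-4s}{1+4s}\big)^n\ge e^{-9ns}$. By Fubini's theorem, we can fix the centers so that
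\begin{equation}\label{pad}
P\big(B(Z,s)\subset A_k\mbox{ for some }k\le K\big)\ge(1-e^{-n/2})(1-e^{-n})e^{-9ns}\ge e^{-9ns}-\delta/4.
\end{equation}
Complete $A_1,\ldots,A_K$ to a countable Borel partition of $\R^n$ into sets of diameter at most $1/2$.

\step{3: proof of (a)} Apply Lemma \ref{sphere} to this partition, with $q=5n$ and $R=2$. The map $W$ has degree at most $1200n/s=d$. We check the assumptions of Lemma \ref{proj} with $V=0$ and $\e=e^{-n/12}$.

Assumption (i) follows from (\ref{chi}). So does (ii), because no cell meets both $B(x,s)$ and $B(x',s)$ when $|x-x'|\ge1$. Since $3e^{-5n}\le\e/K$, assumption (iii) holds as soon as $|Z|\le2$ and $B(Z,s)\subset A_k$ for some $k\le K$. By (\ref{chi}) and (\ref{pad}), we may take $p=e^{-9ns}-\delta/4-e^{-n/2}$.

Now $C\e^{1/4}+e^{-n/2}\le C\delta^{50/48}\le\delta/4$, and $9ns=10800n^2/d\le C\Lambda^2/d$. Lemma \ref{proj} gives (\ref{goal}), which proves (a).

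\step{4: a log-concave vector} For (b), set $n=\lceil5\Lambda\rceil$ and $K=\lceil e^n\rceil$, and let $\lambda\in[1,n]$ be a parameter. Let $Z$ be a vector of $K$ independent standard exponential variables, conditioned to lie in the convex set
\[
\mathcal K=\Big\{x\in[0,\infty)^K:\ \sum_k(x_k-n)_+\le4\lambda\Big\}.
\]
With $N$ independent of $Z$, the vector $(Z,N)$ is log-concave. Call the index $k$ {\it active} if $x_k>n+2\lambda$. A point of $\mathcal K$ has at most one active index. By exchangeability, $Z$ and an independent copy have a common active index with probability at most $1/K$.

The event that one coordinate lies in $[n+3\lambda,n+4\lambda]$ and all others are at most $n$ is contained in $\mathcal K$. Conditioning can only increase its probability, so
\begin{equation}\label{top}
P\big(\max_kZ_k\ge n+3\lambda\big)\ge Ke^{-n-3\lambda}(1-e^{-\lambda})(1-e^{-n})^{K-1}\ge e^{-3\lambda}/7.
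\end{equation}

\step{5: proof of (b)} Let $\theta=\lambda/(n+2\lambda)$ and $j=\lceil2/\sqrt\theta\rceil\le3/\sqrt\theta$. Put $v(t)=T_j(t/(n+2\lambda))$, where $T_j$ is the Chebyshev polynomial of degree $j$. We have $T_j(1+\theta)\ge1+j^2\theta\ge5$ and $T_j(1+2\theta)\le\cosh(2j\sqrt\theta)\le\cosh6$. Hence
\[
|v|\le1\mbox{ on }[0,n+2\lambda],\qquad v\ge5\mbox{ on }[n+3\lambda,n+4\lambda],\qquad|v|\le202\mbox{ on }[0,n+4\lambda].
\]
Apply Lemma \ref{sphere} in dimension one, with $A_1=(-\infty,3)$, $A_2=[3,\infty)$, $s=1$, $R=202$ and $q=5n$. Write the resulting map as $V_0w_1+W_0$, with $V_0$ scalar and $W_0\perp w_1$. Define
\[
V(x)=1+\sum_{k=1}^K\big(V_0(v(x_k))-1\big),\qquad W(x)=\big(W_0(v(x_k))\big)_{k\le K}\in\HH^K.
\]
Let $\iota_k$ be the embedding of $\HH$ as the $k$th summand of $\HH^K$, and let $x\in\mathcal K$. Each inactive index contributes at most $3e^{-5n}$ to $V(x)$ and to $W(x)$. So, up to an error of norm $Ce^{-4n}$, the pair $(V(x),W(x))$ equals
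\begin{itemize}
\item $(1,0)$, if no index is active;
\item $\big(V_0(v(x_k)),\iota_kW_0(v(x_k))\big)$, whose norm is within $e^{-5n}$ of $1$, if $k$ is active;
\item $(0,\iota_kw_2)$, if moreover $x_k\ge n+3\lambda$.
\end{itemize}
By Step 4, Lemma \ref{proj} applies to the vectors $\iota_kw_2$, with $\e=e^{-n}$ and $p=e^{-3\lambda}/7$. Since $C\e^{1/4}\le\delta$, we get a polynomial $F$ in $(Z,N)$ with
\[
d_{FM}(F,N)\le\delta,\qquad d_{TV}(F,N)\ge e^{-3\lambda}/7-\delta.
\]
Its degree is at most $Cnj\le C_0n^{3/2}\lambda^{-1/2}$. Take $\lambda=\max(1,C_0^2n^3/d^2)$. If $\lambda\le n$, this proves (b). Otherwise $d<C_0n$, the lower bound in (b) is negative for $C$ large, and we take $F=N$.\qed

\section{Proof of Theorem \ref{upper}}

Constants may now depend on $A$, $\alpha$ and, in case (a), on the classical law. We may assume that $L$ exceeds a large constant, since otherwise there is nothing to prove.

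\step{1: choice of the parameters} Let $\gamma=1$ in case (a) and $\gamma=1/2$ in case (b), so that $L^{1+2\gamma}=\Lambda^{1+\gamma}/d$. The assumption $d\ge\sqrt\Lambda$ means that $L\le\sqrt\Lambda$. Set
\[
H=\frac\Lambda L,\qquad R=\frac{L^2}{36\Lambda},\qquad\ell=\frac1M=e^{-20H/\alpha},\qquad h=\sqrt\delta=e^{-LH/2},\qquad B=Me^{C_1H},
\]
where $C_1$ is a constant large enough for Steps 3 and 4. Then
\[
H\ge\sqrt\Lambda\ge L,\qquad R\le\frac1{36},\qquad RH=\frac L{36},\qquad dR^\gamma\le H,\qquad d\le\Lambda^2\le e^H.
\]
Using (\ref{target}) and piecewise linear test functions, we get for all $x$
\begin{equation}\label{small}
\begin{split}
P(|F-x|\le3\ell)&\le A(4\ell)^\alpha+\delta/\ell\le e^{-16H},\\
P(|F|>M)&\le A(M-1)^{-\alpha}+\delta\le e^{-16H}.
\end{split}
\end{equation}
Also $\log(\ell/h)\ge LH/4$ and $\log(B/\ell)\le CH$. So the factor $C(\e+e^{-cRH})$ in Lemma \ref{needle}, which we denote by $\eta$, satisfies $\eta\le Ce^{-cL}$.

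\step{2: the local estimate} In Steps 2--4 we prove that
\begin{equation}\label{local}
\varphi\in\mathcal T_h,\quad P\big(\dist(F,\supp\varphi)<2\ell\big)<\tfrac12e^{-H}\quad\Longrightarrow\quad E\varphi'(F)\le\eta e^{-H}+Ce^{-3H}.
\end{equation}
In case (a), let $\mu$ be the law of $\mathbf Y$ and let $f$ be as in Proposition \ref{noise}. In case (b), let $\mu$ be the law of $(X_1,\ldots,X_m)$ and let $f=Q$. In both cases $F$ has law $\mu\circ f^{-1}$.

By a {\it needle} we mean a probability measure on a compact segment in $\supp\mu$, with density $e^{{\rm affine}-|y|^2/2}$ in case (a) and $e^{\rm affine}$ in case (b). Let $O$ be as in (\ref{eps}). We shall construct a continuous function $\mathfrak b\ge0$ with $\int\mathfrak b\,d\mu\le Ce^{-3H}$ such that, for every needle $\nu$,
\begin{equation}\label{onneedle}
\nu(f\in O)\le\tfrac12e^{-H}\quad\Longrightarrow\quad\int\varphi'(f)d\nu\le\eta e^{-H}+\int\mathfrak b\,d\nu.
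\end{equation}
This implication also holds for Dirac masses, because $\varphi'=0$ outside $O$.

To deduce (\ref{local}), take a continuous $\chi:\R\to[0,1]$ that equals $1$ on $O$ and vanishes at distance $2\ell$ or more from $\supp\varphi$. Set
\[
g_1=\tfrac12e^{-H}-\chi(f),\qquad g_2=\varphi'(f)-\mathfrak b-\eta e^{-H}.
\]
We have $\int g_1d\mu>0$. If $\int g_2d\mu$ were positive too, Theorem \ref{loc} (or its variant in case (a)) would contradict (\ref{onneedle}). Hence $\int g_2d\mu\le0$, which gives (\ref{local}).

\step{3: construction of $\mathfrak b$ in case (a)} Let $\rho=18R\le1/2$ and $B_0=Me^{2\kappa d\rho}\le Me^{36\kappa H}$. Put $u=\Psi_{B_0}\circ f$ and
\[
\mathfrak b(y)=e^H\,Eu(y+\rho\boldsymbol\xi).
\]
This function is continuous by dominated convergence. Proposition \ref{noise}, (\ref{cw}) and (\ref{small}) give $\int\mathfrak b\,d\mu\le Ce^Hd^4e^{-8H}\le Ce^{-3H}$.

For $w\in\C^m$, let $\|w\|=|w|/\sqrt H$ in cases (1) and (2), and $\|w\|=\max(|w|/\sqrt H,\max_i|w_i|)$ in case (3). We claim that
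\begin{equation}\label{point}
u(y+\rho w)\le e^{3|w|^2}\,Eu(y+\rho\boldsymbol\xi)\qquad\mbox{if }\|w\|\le1/2.
\end{equation}
This is a standard point evaluation bound (compare \cite{CG}). The function $\sqrt u=\log^+(|f|/B_0)$ is subharmonic in each variable, so
\[
\sqrt u(y+\rho w)\le E\big[\sqrt u(y+\rho\boldsymbol\xi)\,\mathcal D_w(\boldsymbol\xi)\big].
\]
In cases (1) and (2), $\mathcal D_w$ is the density of the law of $w+\boldsymbol\xi$ with respect to that of $\boldsymbol\xi$, and $E\mathcal D_w^2=e^{|w|^2}$. In case (3), $\mathcal D_w$ is the product of the Poisson kernels at the points $w_i$, and $E\mathcal D_w^2=\prod_i\frac{1+|w_i|^2}{1-|w_i|^2}\le e^{3|w|^2}$. Cauchy-Schwarz gives (\ref{point}).

If $\mathfrak b(y)\le1$, the right-hand side of (\ref{point}) is at most $e^{3H/4-H}\le1$. Therefore
\begin{equation}\label{good}
\mathfrak b(y)\le1,\quad\|w\|\le1/2\quad\Longrightarrow\quad|f(y+\rho w)|\le eB_0\le B.
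\end{equation}

Parametrize a needle $\nu$ by $y_0+tv$, $t\in J$, with $\|v\|=1$, and let $g(z)=f(y_0+zv)$. Its density $p(t)$ is log-concave. If $|v|=\sqrt H$, then $p(t)e^{Ht^2/2}$ is log-affine. Otherwise we are in case (3) with $\max_i|v_i|=1$, and $J$ has length at most $\pi/2$. So Lemma \ref{needle} applies. Since $\rho/2=9R$, (\ref{good}) shows that $\mathfrak b>1$ at every bad point. This proves (\ref{onneedle}).

\step{4: construction of $\mathfrak b$ in case (b)} Take
\[
\mathfrak b=e^{-3H}+e^{7H}\min\big(1,(|f|/M-1)_+\big).
\]
By (\ref{small}), $\int\mathfrak b\,d\mu\le2e^{-3H}$. Let $\nu$ be a needle with $\nu(f\in O)\le\frac12e^{-H}$. Discard the part of the segment where the density is less than $e^{-3H}$ times its maximum. This part has mass at most $e^{-3H}$. Parametrize the rest by $[0,1]$, and let $\nu'\le2\nu$ be the conditional measure. Its density is at least $e^{-3H}$. The restriction $g$ of $f$ is a polynomial of degree at most $d$.

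Suppose first that $\max_{[0,1]}|g|>4M$. By Markov's inequality $\max_{[0,1]}|g'|\le2d^2\max_{[0,1]}|g|$, we have $|g|>2M$ on an interval of length $1/(4d^2)$. Then $\int\mathfrak b\,d\nu\ge e^{4H}/(8d^2)\ge1$, and (\ref{onneedle}) is trivial.

Otherwise, Bernstein's bound for the growth of a polynomial off a segment gives
\[
|g(z)|\le4Me^{Cd\sqrt R}\le B\qquad\mbox{whenever }\dist(z,[0,1])\le9R.
\]
So all points are good, and Lemma \ref{needle} gives $\int\varphi'(g)d\nu'\le\eta e^{-H}$. The discarded part contributes at most $e^{-3H}\le\int\mathfrak b\,d\nu$. This proves (\ref{onneedle}), and (\ref{local}) is established in both cases.

\step{5: summation} We prove that
\begin{equation}\label{global}
|E\varphi'(F)|\le Ce^{-cL}\qquad\mbox{for all }\varphi\in\mathcal T_h.
\end{equation}
For $k\in\mathbb Z$, let $\chi_k(x)=\cos^2\frac{\pi(x-k\ell)}{2\ell}\,\mathbf 1_{\{|x-k\ell|\le\ell\}}$. These functions form a $C^1$ partition of unity. The numbers $p_k=P(|F-k\ell|\le3\ell)$ satisfy $p_k\le e^{-16H}$ and $\sum_kp_k\le7$.

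Divide the finitely many indices with $\varphi\chi_k\not\equiv0$ into groups $\mathcal G$, so that $\sum_{k\in\mathcal G}p_k$ is less than $\frac12e^{-H}$ for every group and at least $\frac14e^{-H}$ for all but one. There are at most $28e^H+1$ groups. For each of them, the function $\frac13\varphi\sum_{k\in\mathcal G}\chi_k$ belongs to $\mathcal T_h$, because $h\le\ell$, and it satisfies the hypothesis of (\ref{local}). Summing over the groups gives $E\varphi'(F)\le C(\eta+e^{-2H})$. The same holds for $-\varphi$, and (\ref{global}) follows.

\step{6: conclusion} Let $u$ be continuous with compact support and $|u|\le1$, and put $u_h(x)=Eu(x+hU)$. Then $|u_h|\le1$ and $|u_h'|\le2/h$. Moreover $u-u_h=2\varphi'$, where $\varphi(x)=-\frac12E\int_x^{x+hU}u$ belongs to $\mathcal T_h$. Hence
\[
|Eu(F)-Eu(F_\infty)|\le2|E\varphi'(F)|+\frac{2\delta}h+2\,d_{TV}(F_\infty,F_\infty+hU).
\]
Such functions $u$ suffice to compute the total variation distance. Since $\delta/h=\sqrt\delta\le e^{-L/2}$, the theorem follows from (\ref{global}).\qed

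\end{document}
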